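\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\ii}{\sqrt{-1}}
\newcommand{\Nor}{\operatorname{Nor}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A real B\'ezout inequality and intrinsic estimates\\ for singular varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The polar degrees of a smooth variety control the topology of its real trace and the cost of finding real points on it. We show that they do so for every variety, however singular.

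\noindent We attach to each closed semialgebraic set a degree $\rho$, the algebraic degree of convex quadratic optimization over the set. It satisfies $\rho(S\cap T)\le\rho(S)\rho(T)$ without any transversality assumption and does not increase under projections. If $\delta$ is the sum of the polar degrees of an arbitrary variety $V\subset\C^n$, then $\rho(V\cap\R^n)\le\delta^2$.

\noindent We deduce that $V\cap\R^n$ has at most $\delta^2$ connected components and that its $i$th Betti number is at most $(2n+2)^i\delta^{2i+2}$. The exponent is optimal for every $i$. We also obtain a sharp H\"older error bound, and probabilistic algorithms of intrinsic polynomial complexity for real elimination, point searching and optimization.
\end{abstract}

\section{Introduction}

We develop a degree theory for closed semialgebraic sets and use it to show that the real points of an arbitrary variety are controlled by its classical polar degrees. No smoothness, compactness or transversality is assumed. To a closed semialgebraic set $S\subset\R^n$ we attach an integer $\rho(S)$, its \emph{real polar degree}. It depends only on the set. It equals the algebraic degree of the minimum on $S$ of a strictly convex quadratic polynomial, viewed as a function of the coefficients (Proposition~\ref{p:degree}). Our main results, Theorems \ref{t:bezout}, \ref{t:square} and \ref{t:betti}, are the inequalities
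\begin{gather*}
\rho(S\cap T)\le\rho(S)\,\rho(T),\qquad
\rho(\ol{\pi(S)})\le\rho(S),\qquad
\rho(V_\R)\le\delta(V)^2,\\
b_0(S)+\cdots+b_i(S)\le(2n+2)^i\,\rho(S)^{i+1}.
\end{gather*}
Here $\pi$ is any linear map, $V\subset\C^n$ is any variety, $V_\R:=V\cap\R^n$, and $\delta(V)$ is the sum of the degrees of the generic classic polar varieties of $V$. In particular
\[
b_0(V_\R)\le\delta(V)^2\qquad\text{and}\qquad b_i(V_\R)\le(2n+2)^i\,\delta(V)^{2i+2}.
\]
The exponent $2i+2$ is optimal and involves neither $n$ nor $\dim V$. Note that $\delta(V)$ is computed on the regular locus of $V$, whereas $V_\R$ may lie entirely in the singular locus.

There are two consequences for optimization. The order of contact of two closed semialgebraic sets is at most $(\rho(S)\rho(T)+1)/2$, and this bound is attained (Theorem~\ref{t:error}). Furthermore, once $V$ has been solved over $\C$, its real points can be searched, and projected onto a fixed number of coordinates, in time polynomial in $\delta(V)$ (Theorem~\ref{t:algo}).
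\medskip

Our starting point is the paper of Bank, Giusti, Heintz and Safey El Din \cite{bghs}. It extends to optimization the algorithms of intrinsic complexity known for smooth varieties \cite{bghp}, under regularity conditions on the constraints and on the critical locus, and it leaves the relaxation of these conditions to future work. For singular complete intersections, \cite{bghlp,bgh} find regular real points at a cost governed by new invariants, the bipolar degrees, and do not treat components made up of singular points. The bounds in terms of polar degrees of Safey El Din and Spaenlehauer \cite{ss} assume smoothness. The general algorithms of \cite{bpr,rrs} deform the equations and have extrinsic complexity.

On the topological side, the bounds of Oleinik--Petrovsky, Thom and Milnor \cite{mil} depend on the degrees of the equations and are exponential in $n$. So are the bounds of Basu \cite{basu} for individual Betti numbers and those of Roy and Vorobjov \cite{rv} for the degree of the Zariski closure of a semialgebraic set. The B\'ezout Inequality of Heintz \cite{he} fails over the reals. Barone and Basu \cite{bb} prove a substitute which involves the degrees of the equations and the intermediate dimensions, and they raise the question of a good notion of real degree. For smooth $V$, Morse theory bounds the sum of the Betti numbers of $V_\R$ by $\delta(V)$. For singular $V$ we know of no earlier bound polynomial in $\delta(V)$, even for $b_0$.

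Two examples show what stands in the way. The quartic $\sum_j(X_j^2-1)^2$ has $2^n$ real zeros, so the ordinary degree cannot replace $\delta$. If $F$ is a product of $s>n$ generic real affine forms, then $\delta(\{F=0\})=s$. But the real zero set has $b_{n-1}\ge\binom{s-1}{n}$, and the smooth level sets $\{F^2=\eps\}$, for small $\eps>0$, have at least $\binom sn$ real components. Hence one can neither pass through the total Betti number nor smooth the equations.
\medskip

We avoid both routes by regarding the complex variety as a subset of $\R^{2n}$. This set has no corners: as Qi, Micha{\l}ek and Lim \cite{qml} observed, the point of a complex variety nearest to a generic point is regular. The real trace is a linear section of it, and $\rho$ does not increase under linear sections.

Several other ingredients have precedents. The Euclidean distance degree is due to \cite{dhost}, its Hermitian variant to Furch\`{\i} \cite{fur}, and the distance polynomial used in Section~\ref{ss:algo} is studied in \cite{os}. The dimension count in Lemma~\ref{l:structure} is known from variational analysis \cite{dil}. The limits in Theorem~\ref{t:bezout} are modelled on the estimates for inverse and direct images in \cite{ks}; what is new is the control of their degree. The systems counted in Section~\ref{s:top} resemble those for bottlenecks of smooth varieties \cite{dew}.

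\subsection{Notions and notations}\label{ss:notions}

Varieties are closed subvarieties of a complex affine space and may be reducible. The degree of a variety is the sum of the degrees of its irreducible components. It is multiplicative on products, does not increase under linear maps, and satisfies $\deg(V\cap W)\le\deg V\cdot\deg W$ \cite{he}. We write $x\cdot y:=\sum x_jy_j$, also for complex vectors, and $|x|$ for the Euclidean norm. Betti numbers are taken over an arbitrary field. For semialgebraic sets we refer to \cite{bcr}.

The \emph{conormal variety} $N(V)\subset\C^n\times\C^n$ of an irreducible variety $V$ is the closure of the set of pairs $(x,\xi)$ with $x$ regular and $\xi$ vanishing on $T_xV$. It is irreducible of dimension $n$. For reducible $V$ we take the union over the components. We put
\[
\delta(V):=\deg N(V).
\]
Since $N(V)$ is conic in $\xi$, this is the sum of its bidegrees, that is, of the degrees of the generic classic polar varieties of the components of $V$, the components themselves included (compare \cite{mrww}). Clearly $\deg V\le\delta(V)$ and $\delta(V\times W)=\delta(V)\delta(W)$. We need three standard facts.

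\smallskip\noindent\textbf{(F1)} \emph{The form $\theta:=\xi\cdot dx$ vanishes on the regular locus of every subvariety of $N(V)$.} Indeed, its pull-back to a resolution of $N(V)$ is zero, and every irreducible subvariety of $N(V)$ is dominated by one of the resolution.

\smallskip\noindent\textbf{(F2)} \emph{Let $Y\subset\C^r\times\C^r$ be a variety and $Y_s:=\{(u,s\alpha)\mid(u,\alpha)\in Y\}$. The limits of points of $Y_s$ for $s\to0$ lie in a variety of dimension at most $\dim Y$ and degree at most $\deg Y$. The same holds for $s\to\infty$.} Indeed, for irreducible $Y$ the closure of the family in $\PP^1\times\PP^{2r}$ is flat over $\PP^1$ and has equidimensional fibres \cite[III.9]{har}.

\smallskip\noindent\textbf{(F3)} \emph{The variety $\{w=\lambda_1e_1+\cdots+\lambda_ie_i\}$, where $\lambda\in\C^i$ and $w,e_1,\dots,e_i\in\C^n$, has degree at most $\binom{n+i}{i}$.} Indeed, a generic affine section of codimension $i+ni$ can be written with only $i$ equations involving $\lambda$. This gives $n+i$ equations of bidegree at most $(1,1)$ and $ni$ of bidegree $(0,1)$ in $(\lambda;e,w)$, and the bihomogeneous B\'ezout theorem applies.

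\subsection{Algorithmic tools}

As in \cite{bghs}, polynomials are given by essentially division-free circuits, and arithmetic operations and comparisons in $\Q$ have unit cost. Finite sets are parametrized by univariate polynomials, and their real points are singled out by Thom encodings.

Let $Y\subset\C^N$ be equidimensional of codimension $c$. A \emph{lifting fibre} of $Y$ consists of a circuit for polynomials $E_1,\dots,E_c$ vanishing on $Y$, an affine space $A$ of dimension $c$ meeting $Y$ in exactly $\deg Y$ points, and a parametrization of these points. The Jacobian of the restrictions of $E_1,\dots,E_c$ to $A$ is required to be invertible at each of them. Lifting fibres of two varieties yield one of their product.

\begin{theorem}\label{t:tools}
There are bounded error probabilistic algorithms for the following tasks.

\emph{(i)} Let $F_1,\dots,F_p\in\Q[X_1,\dots,X_n]$ have degree at most $d$ and be given by a circuit of size $L\ge p$. Let $\delta_0\le d^{O(n)}$ be the geometric degree of this system in the sense of \cite[Section 3.4]{jkss}. Lifting fibres of the equidimensional parts of its zero set can be computed in time $(Lnd\delta_0)^{O(1)}$.

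\emph{(ii)} Let a lifting fibre of $Y$ and a circuit for $\Delta,M_1,\dots,M_m$ be given, where $m=\dim Y$. Suppose that for $0\le j\le m$ the Jacobian of $E_1,\dots,E_c,M_1,\dots,M_j$ has full rank on
$Y_j:=Y\cap\{M_1=\cdots=M_j=0,\ \Delta\ne0\}$.
Then $Y_m$ can be computed in time polynomial in $N$, the sizes of the circuits, the degrees of the polynomials, $\deg Y$ and $\max_j\deg\ol{Y_j}$.
\end{theorem}

Part (i) is \cite[Theorem 1 and Section 3.1]{jkss}. The $E_j$ are the equations of generic projections onto hypersurfaces, which are specializations of the Chow form. Part (ii) is the Kronecker algorithm \cite{gls} started from a lifting fibre. It works over any field of characteristic zero.

\section{Degrees}

Let $S\subset\R^n$ be closed and semialgebraic. A vector $\nu$ is a \emph{proximal normal} to $S$ at $x\in S$ if there is $c>0$ with
\begin{equation}\label{e:prox}
\nu\cdot(y-x)\le c\,|y-x|^2\qquad\text{for all }y\in S.
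\end{equation}
It suffices to require this for $y$ near $x$. Thus, if a polynomial $Q$ has a local minimum on $S$ at $x$, then $-\nabla Q(x)$ is a proximal normal. Let $\Nor(S)$ be the semialgebraic set of all these pairs $(x,\nu)$ and $\Lambda(S)$ its Zariski closure in $\C^n\times\C^n$. The \emph{real polar degree} of $S$ is
\[
\rho(S):=\deg\Lambda(S).
\]
It is invariant under affine changes of coordinates and under affine embeddings of $\R^n$ into a larger space. Affine subspaces have degree $1$ and half-spaces have degree $2$.

\begin{lemma}\label{l:structure}
The irreducible components of $\Lambda(S)$ are conormal varieties and hence have dimension $n$. Among them is $N(Z)$ for every irreducible component $Z$ of the Zariski closure of $S$.
\end{lemma}

\begin{proof}
Let $(x,\nu)\in\Nor(S)$ and $0<t<1/(2c)$. By \eqref{e:prox}, $x$ is the unique point of $S$ nearest to $p:=x+t\nu$. If $p'$ tends to $p$ and $x'\in S$ is nearest to $p'$, then $(x',(p'-x')/t)$ belongs to $\Nor(S)$ and tends to $(x,\nu)$. So the linear map $(x',\nu')\mapsto x'+t\nu'$ sends each neighbourhood of $(x,\nu)$ in $\Nor(S)$ onto a neighbourhood of $p$. Hence $\Nor(S)$ has local dimension at least $n$ everywhere, and every component $\Lambda'$ of $\Lambda(S)$ has dimension at least $n$.

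Along a differentiable curve $(x(s),\nu(s))$ in $\Nor(S)$, inequality \eqref{e:prox} gives $\nu(s)\cdot x'(s)=0$. Since $\Nor(S)$ contains a nonempty open subset of the real regular locus of $\Lambda'$, the form $\theta$ vanishes on the regular locus of $\Lambda'$. Let $Z'$ be the closure of the projection of $\Lambda'$ to the first factor. This projection is generically a submersion onto $Z'$. Therefore $\Lambda'\subset N(Z')$, and equality holds for reasons of dimension.

Finally, let $Z$ be a component of the Zariski closure of $S$. Near a suitable point, $S$ coincides with the real regular locus of $Z$. There all real conormal vectors are proximal normals, and they are Zariski dense in $N(Z)$.
\end{proof}

The next statement identifies $\rho(S)$ as the intrinsic degree of an optimization problem.

\begin{proposition}\label{p:degree}
For a generic polynomial $Q$ of degree two, a finite union $\Lambda$ of conormal varieties meets $\{\xi=-\nabla Q(x)\}$ in exactly $\deg\Lambda$ points, and $Q$ takes distinct values at them.

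Let $S\ne\emptyset$. Then $\rho(S)$ is the least degree in $w$ of a nonzero polynomial $P(Q,w)$ such that $P(Q,\min_SQ)=0$ for all strictly convex real $Q$ of degree two.
\end{proposition}

\begin{proof}
Write $\nabla Q(x)=Hx+b$ with $H$ symmetric. The points at infinity $(x:\xi)$ of $\Lambda$ form a variety of dimension $n-1$. For each of them the equation $\xi+Hx=0$ is either impossible or imposes $n$ independent conditions on $H$. So for generic $H$ the map $\xi+Hx$ is finite on $\Lambda$, and its generic fibre has $\deg\Lambda$ points. Along a local branch $x(b)$ of the solutions, $\theta=0$ shows that the gradient of the critical value with respect to $b$ is $x(b)$. Hence different branches have generically different values.

For $\Lambda=\Lambda(S)$ the critical values therefore sweep out a hypersurface of degree $\rho(S)$ in $w$, which contains the graph of $Q\mapsto\min_SQ$. The triples $(x,\xi,Q)$ with $\xi=-\nabla Q(x)$ form an affine bundle over $\Lambda(S)$. If $(x,\xi)\in\Nor(S)$ and $H$ is sufficiently positive, then $x$ is the global minimizer of $Q$. These triples are Zariski dense in the bundle, so the graph is Zariski dense in the hypersurface.
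\end{proof}

\subsection{Intersections and projections}\label{ss:bezout}

Write the points of $\R^n$ as $(u,v)$ with $u\in\R^r$, and the covectors as $(\alpha,\beta)$. Consider the linear section
\[
\Lambda^*:=\Lambda(S)\cap\{v+\beta=0\},\qquad\deg\Lambda^*\le\rho(S).
\]
By Lemma~\ref{l:structure} and (F1), on the regular locus of each component of $\Lambda^*$ we have
\begin{equation}\label{e:exact}
\alpha\cdot du=d(v\cdot v/2).
\end{equation}

\begin{theorem}\label{t:bezout}
Let $S,T\subset\R^n$ be closed semialgebraic sets and $\pi$ a linear map. Then $\rho(S\times T)=\rho(S)\rho(T)$ and
\[
\rho(S\cup T)\le\rho(S)+\rho(T),\qquad
\rho(S\cap T)\le\rho(S)\rho(T),\qquad
\rho(\ol{\pi(S)})\le\rho(S).
\]
\end{theorem}

\begin{proof}
We have $\Nor(S\times T)=\Nor(S)\times\Nor(T)$ and $\Nor(S\cup T)\subset\Nor(S)\cup\Nor(T)$. With Lemma~\ref{l:structure} this settles products and unions. The set $S\cap T$ is the section of $S\times T$ by the diagonal. It is therefore enough to prove $\rho(S')\le\rho(S)$ when $S'\subset\R^r$ is one of
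\[
S_0:=\{u\mid(u,0)\in S\},\qquad S_\infty:=\ol{\{u\mid(u,v)\in S\text{ for some }v\}}.
\]

Let $Y$ be the closure of the projection of $\Lambda^*$ to the coordinates $(u,\alpha)$. Then $\deg Y\le\rho(S)$. Differentiating \eqref{e:exact} shows that the symplectic form $\sum_jd\alpha_j\wedge du_j$ vanishes on the components of $Y$. Hence $\dim Y\le r$.

Let $(u_0,\alpha_0)\in\Nor(S')$. Put $q(u):=c|u-u_0|^2-\alpha_0\cdot(u-u_0)$, with $c$ so large that $q(u)\ge|u-u_0|^2$ on $S'$. For $t>0$ let $(u_t,v_t)$ minimize the coercive function
\[
q(u)+|v|^2/(2t)
\]
on $S$.

If $S'=S_0$, let $t\to0$. The minimum is at most $0$. So $u_t$ stays bounded, $v_t\to0$, and every accumulation point $u$ of $u_t$ lies in $S_0$ and has $q(u)\le0$. Thus $u_t\to u_0$.

If $S'=S_\infty$, let $t\to\infty$. Since $u_0$ is a limit of projections of points of $S$, the upper limit of the minimum is at most $0$. As $u_t\in S_\infty$, we again get $u_t\to u_0$.

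In both cases $\alpha_t:=-\nabla q(u_t)$ tends to $\alpha_0$, and $(\alpha_t,-v_t/t)$ is a proximal normal to $S$ at $(u_t,v_t)$. Multiplying it by $t$ we see that $(u_t,t\alpha_t)\in Y$, that is, $(u_t,\alpha_t)\in Y_{1/t}$. By (F2), $\Lambda(S')$ lies in a variety of dimension at most $r$ and degree at most $\rho(S)$. By Lemma~\ref{l:structure} it is a union of components of that variety.
\end{proof}

\subsection{Singular varieties}

For a variety $V\subset\C^n$ let
\[
\widehat V:=\{(u,v)\in\R^{2n}\mid u+\ii\,v\in V\}.
\]
This is the real trace of the variety $\widetilde V\subset\C^{2n}$ defined by $u+\ii\,v\in V$ and $u-\ii\,v\in V^c$, where $V^c$ is the complex conjugate of $V$. The variety $\widetilde V$ is linearly isomorphic to $V\times V^c$, so $\delta(\widetilde V)=\delta(V)^2$. The following lemma is a form of \cite[Theorem 4.4]{qml}.

\begin{lemma}\label{l:corners}
If $V$ is irreducible, then $\Lambda(\widehat V)=N(\widetilde V)$.
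\end{lemma}

\begin{proof}
Regular points of $V$ give real regular points of the irreducible variety $\widetilde V$. The proximal normals at these points are the real conormal vectors, and they are Zariski dense in $N(\widetilde V)$. By Lemma~\ref{l:structure} it remains to show that the part of $\Nor(\widehat V)$ over the singular locus of $V$ has dimension less than $2n$.

Let $m:=\dim V$ and $z\in V$. The limits of vectors $t_j(z_j-z)$, with $z_j\in V$, $z_j\to z$ and $t_j>0$, form the tangent cone of $V$ at $z$. This is a complex algebraic cone of dimension $m$ \cite[\S8]{chi}. By \eqref{e:prox}, a proximal normal is nonpositive on this cone. Since the cone is stable under complex scalars, the normal is orthogonal to its complex span, which has real dimension at least $2m$. The part in question thus has dimension at most $2(m-1)+(2n-2m)<2n$.
\end{proof}

\begin{theorem}\label{t:square}
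Let $V\subset\C^n$ be any variety, with irreducible components $V_j$. Then
\[
\rho(V_\R)\le\sum_j\delta(V_j)^2\le\delta(V)^2.
\]
If $Z$ is the Zariski closure of $V_\R$, or of its image under a real linear map, then $\deg Z\le\delta(Z)\le\delta(V)^2$.
\end{theorem}

\begin{proof}
The set $V_\R$ is the section of $\widehat V=\bigcup_j\widehat{V_j}$ by $\{v=0\}$. Apply Theorem~\ref{t:bezout} and Lemma~\ref{l:corners}. The last assertion follows from Theorem~\ref{t:bezout} and Lemma~\ref{l:structure}.
\end{proof}

Inequalities cause no further difficulty. Let $K:=V_\R\cap\{G_1\ge0,\dots,G_s\ge0\}$ and $V_I:=V\cap\{G_j=0,\ j\in I\}$. Near a point whose set of active constraints is $I$, the set $K$ contains $(V_I)_\R$. So $\Nor(K)\subset\bigcup_I\Nor((V_I)_\R)$, and
\[
\rho(K)\le\sum_I\delta(V_I)^2,
\]
where $I$ runs over the active sets that occur on $K$.

Let us also record the worst case. Suppose that $V$ is defined by real polynomials of degree at most $d$, and let $\Gamma$ be the graph of the map they define. Then $\Gamma$ is smooth and $\Lambda(\Gamma_\R)=N(\Gamma)$. By Proposition~\ref{p:degree}, $\delta(\Gamma)$ is the number of critical points of a polynomial of degree at most $2d$ in $n$ variables, so $\delta(\Gamma)\le(2d-1)^n$. The sets $V_\R$ and $\widehat V$ are linear sections of $\Gamma_\R$ and $\widehat\Gamma$, and the $\widetilde{V_j}$ are the components of the Zariski closure of $\widehat V$. Therefore
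\begin{equation}\label{e:worst}
\rho(V_\R)\le(2d-1)^n,\qquad\delta(V)\le\sum_j\delta(V_j)^2\le\rho(\widehat V)\le(2d-1)^{2n}.
\end{equation}

\section{Topology}\label{s:top}

The set $\Nor(S)$ ignores every stratum of $S$ that is hidden from nearest point problems. Such strata do carry homology, as hyperplane arrangements show. We shall see that each homology class of degree $i$ is nevertheless detected by $i+1$ nearest points.

\subsection{Bounding the Betti numbers}

Let $S\ne\emptyset$ be closed and semialgebraic. The function
\[
h(p):=\max_{x\in S}\bigl(x\cdot p-|x|^2/2\bigr)=\bigl(|p|^2-\dist(p,S)^2\bigr)/2
\]
is convex and semialgebraic. Its subdifferential $\partial h(p)$ is the convex hull of the points of $S$ nearest to $p$. In the manner of Lasry and Lions \cite{ll} we replace $h$ by its Moreau envelope
\[
h_\sigma(y):=\min_p\bigl(h(p)+|y-p|^2/(2\sigma)\bigr),\qquad\sigma>0.
\]
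We use the following properties \cite[Theorem 2.26]{rw}. The function $h_\sigma$ is differentiable with Lipschitz gradient. It satisfies $h_\sigma\le h$, and $h_\sigma\to h$ uniformly on compact sets as $\sigma\to0$. Moreover
\begin{equation}\label{e:moreau}
x=\nabla h_\sigma(y)\iff x\in\partial h(y-\sigma x),
\end{equation}
and in this case $h_\sigma(y)=h(y-\sigma x)+\sigma|x|^2/2$. For $\eps>0$ and $a\in\R^n$ put
\begin{align*}
\psi(y)&:=(1+\eps)|y|^2/2-h_\sigma(y)-a\cdot y\\
&\phantom{:}=\dist(y,S)^2/2+\eps|y|^2/2+(h-h_\sigma)(y)-a\cdot y.
\end{align*}

\begin{lemma}\label{l:morse}
One can choose $\eps<1$, $\sigma<1/2$ and $a$ with the following properties. The function $\psi$ has finitely many critical points. It is analytic near them, they are nondegenerate, and their critical values are distinct. For every $j$, at least $b_j(S)$ of them have index $j$.
\end{lemma}

\begin{proof}
Choose $R\ge1$ such that the inclusion of $K:=S\cap\{|x|\le R\}$ in $S$ is a homotopy equivalence, and a neighbourhood $O$ of $S$ that retracts onto $S$. For small $\eps$ the compact set
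\[
E:=\{y\mid\dist(y,S)^2/2+\eps|y|^2/4\le\eps(R^2+3)\}
\]
lies in $O$. Choose $\sigma$ so that $h-h_\sigma\le\eps$ on $K$, and let $|a|\le\eps$. Then $|a\cdot y|\le\eps(|y|^2/4+1)$. Hence $\psi<\eps(R^2+2)$ on $K$, and $\{\psi\le\eps(R^2+2)\}\subset E$.

The critical points of $\psi$ form the fibre over $a$ of the semialgebraic map $y\mapsto(1+\eps)y-\nabla h_\sigma(y)$. This map is analytic outside a closed set of dimension less than $n$. By Sard's theorem, for generic $a$ the fibre is finite, avoids that set, and consists of nondegenerate critical points. Along a local branch $y(a)$ the critical value has gradient $-y(a)$. So for generic $a$ the critical values are distinct.

Take a regular value $c$ with $K\subset\{\psi\le c\}\subset E$. The composition $K\to\{\psi\le c\}\to O\to S$ is an isomorphism on homology, so $b_j(S)\le b_j(\{\psi\le c\})$. The Morse inequalities apply on this compact set, because $\nabla\psi$ is Lipschitz and $\psi$ is smooth near its critical points.
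\end{proof}

\begin{theorem}\label{t:betti}
For every closed semialgebraic set $S\subset\R^n$ and every $i\ge0$,
\[
b_0(S)+\cdots+b_i(S)\le2^i\binom{n+i}{i}\rho(S)^{i+1}\le(2n+2)^i\rho(S)^{i+1}.
\]
\end{theorem}

\begin{proof}
We count the critical points of index at most $i$ of the function $\psi$ of Lemma~\ref{l:morse}. Let $y$ be one of them, and put $x:=\nabla h_\sigma(y)$ and $p:=y-\sigma x$. Then $x\in\partial h(p)$. If $x'\in\partial h(p)$ and $0\le s\le1$, then \eqref{e:moreau} gives
\[
\nabla h_\sigma\bigl(y+s\sigma(x'-x)\bigr)=x+s(x'-x).
\]
So the Hessian of $\psi$ at $y$ acts on $x'-x$ by the negative number $1+\eps-1/\sigma$. It follows that $\dim\partial h(p)\le i$. By Carath\'eodory's theorem, $x=\sum_{j=0}^i\lambda_jx_j$ with $\sum_j\lambda_j=1$, where $x_0,\dots,x_i$ are points of $S$ nearest to $p$, not necessarily distinct.

Put $H_j:=x_j\cdot p-x_j\cdot x_j/2$ and $\kappa:=1-\sigma(1+\eps)>0$. We have found a solution of the system
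\begin{align}
&(x_j,\,p-x_j)\in\Lambda(S),&&0\le j\le i,\label{e:s1}\\
&H_j=H_0,&&1\le j\le i,\label{e:s2}\\
&(1+\eps)p=\kappa x+a,\label{e:s3}
\end{align}
in the unknowns $x_0,\dots,x_i,p,\lambda_1,\dots,\lambda_i$. Here $\lambda_0$, $x$ and $y$ stand for $1-\sum_{j\ge1}\lambda_j$, $\sum_j\lambda_jx_j$ and $p+\sigma x$. Equation \eqref{e:s3} is a rewriting of $(1+\eps)y-a=x$.

Let $Z$ be the complex variety defined by this system. Each condition in \eqref{e:s1} defines a cylinder of degree $\rho(S)$, and each one in \eqref{e:s2} a quadric. After an affine change of coordinates with $e_j=x_j-x_0$, condition \eqref{e:s3} defines a cylinder over the variety of (F3). By the B\'ezout Inequality, $Z$ has at most $2^i\binom{n+i}{i}\rho(S)^{i+1}$ irreducible components.

Consider on $Z$ the polynomial function
\[
\Psi:=(1+\eps)\,y\cdot y/2-H_0-\sigma\,x\cdot x/2-a\cdot y.
\]
At the solution obtained from a critical point $y$ we have $H_0=h(p)$ and hence $\Psi=\psi(y)$. On the regular locus of a component of $Z$, conditions \eqref{e:s2} and \eqref{e:s1} together with (F1) give
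\[
dH_0=\sum_j\lambda_j\,dH_j=\sum_j\lambda_j\bigl(x_j\cdot dp+(p-x_j)\cdot dx_j\bigr)=x\cdot dp.
\]
Using \eqref{e:s3} we get $d\Psi=x\cdot dy-x\cdot dp-\sigma\,x\cdot dx=0$. Thus $\Psi$ is constant on each component of $Z$. Since the critical values of $\psi$ are distinct, there are no more critical points of index at most $i$ than components of $Z$.
\end{proof}

Combining this with Theorems \ref{t:bezout} and \ref{t:square} we obtain the announced estimate.

\begin{corollary}\label{c:betti}
Let $V\subset\C^n$ be any variety. Then $V_\R$ has at most $\delta(V)^2$ connected components, and
\[
b_0(V_\R)+\cdots+b_i(V_\R)\le(2n+2)^i\,\delta(V)^{2i+2}.
\]
The same bounds hold for every affine section of $V_\R$ and for the closure of every linear image of such a section.
\end{corollary}

\subsection{Optimality of the exponents}

Let $e\ge2$, choose $c\in\C$ with $c^e=1+\ii$, and let $X\subset\C^2$ be the curve parametrized by
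\[
t\mapsto\bigl(t^e,\ \ii\,(t-c)^e\bigr).
\]
A generic quadratic polynomial has at most $2e-1$ critical points on $X$, so $\delta(X)\le2e-1$.

The first coordinate is real on $e$ lines through $0$, and the second on $e$ lines through $c$. No line of one family is parallel to a line of the other or passes through its centre. Hence exactly $e^2$ parameters give real points.

These points are distinct. Suppose that $t\ne t'$ have the same image. Then $t\neq0$, $t'=\zeta t$ and $t'-c=\omega(t-c)$ for two different $e$th roots of unity $\zeta,\omega$. So $t=cr$ with $r=(1-\omega)/(\zeta-\omega)$. Since $\bar r=\zeta r$, the number $r^e$ is real, and $t^e=(1+\ii)r^e$ is not.

Thus the real curve $C:=X\cup X^c$ has $\delta(C)\le4e-2$ and exactly $e^2$ real points. Let $V\subset(\C^2)^{i+1}$ be the set of points with at least one of the $i+1$ blocks of coordinates in $C$. Its real trace is a union of $(i+1)e^2$ affine subspaces. The nerve of this cover is the join of $i+1$ sets of $e^2$ points. Therefore
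\[
\delta(V)\le(i+1)(4e-2),\qquad\rho(V_\R)\le(i+1)e^2,\qquad b_i(V_\R)\ge(e^2-1)^{i+1}.
\]
Letting $e\to\infty$ shows that the exponents of $\rho$ and $\delta$ in Theorem~\ref{t:square}, Theorem~\ref{t:betti} and Corollary~\ref{c:betti} cannot be lowered, even in the fixed dimension $n=2i+2$.

\section{Optimization}

We now bound the order of contact of two sets in terms of $\rho$, and then make Theorem~\ref{t:square} effective.

\subsection{Geometric considerations}

The separation exponent of two complex varieties is at most the product of their degrees \cite{cy}. For real sets, bounds in terms of the degrees of the equations are given in \cite{ksp}. The following is an intrinsic counterpart. Its proof combines \eqref{e:exact} with the degree estimate of Ein and Lazarsfeld \cite{el} and the descent argument of {\L}ojasiewicz, in the discrete form of \cite{abrs}.

\begin{theorem}\label{t:error}
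Let $S,T\subset\R^n$ be closed semialgebraic sets which meet. On every bounded subset of $\R^n$ there is a constant $C$ with
\[
\dist(x,S\cap T)^{(\rho(S)\rho(T)+1)/2}\le C\bigl(\dist(x,S)+\dist(x,T)\bigr).
\]
\end{theorem}

\begin{proof}
Passing to $S\times T$ and the diagonal, and using compactness, we reduce to a local statement in the notation of Section~\ref{ss:bezout}. Put $\rho:=\rho(S)$ and $f(u):=\dist((u,0),S)^2/2$. We must show that $\dist(u,S_0)\le Cf(u)^{1/(\rho+1)}$ near any $u_0\in S_0$.

Let $g:=v\cdot v/2$ and $z_0:=(u_0,0,0,0)\in\Lambda^*$. We claim that
\begin{equation}\label{e:loj}
|g|^\rho\le C|\alpha|^{\rho+1}\qquad\text{on }\Lambda^*\text{ near }z_0.
\end{equation}
Let $W$ be a component of $\Lambda^*$ through $z_0$, of dimension $m$. If $\alpha$ vanishes on $W$, so does $g$, by \eqref{e:exact}. Otherwise consider the normalized blow-up of the projective closure of $W$ along the ideal generated by the coordinates $\alpha$. Let $F=\sum r_EE$ be its exceptional divisor and $H$ the pull-back of the hyperplane class.

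The classes $H$ and $H-F$ are base point free, and their sum is ample. So for each $E$ the integers $E\cdot H^j\cdot(H-F)^{m-1-j}$ are nonnegative and not all zero. Hence
\[
r_E\le\sum_{j=0}^{m-1}F\cdot H^j\cdot(H-F)^{m-1-j}=H^m-(H-F)^m\le\deg W\le\rho.
\]
Suppose that $E$ meets the fibre over $z_0$. By \eqref{e:exact}, the form $dg$ vanishes to order at least $r_E$ along $E$. So $g$ is constant on $E$, hence zero on $E$, and it vanishes there to order at least $r_E+1$. Since $\rho(r_E+1)\ge(\rho+1)r_E$, normality implies that $g^\rho$ lies in the ideal of $(\rho+1)F$ near this compact fibre. This proves \eqref{e:loj}.

Now let $u$ be near $u_0$, let $(u',v)\in S$ be nearest to $(u,0)$, and put $\alpha:=u-u'$. The point $(u',v,\alpha,-v)$ lies in $\Lambda^*$ and is near $z_0$. Moreover $f(u)=g+|\alpha|^2/2$ and $f(u')\le g$. With $\gamma:=1/(\rho+1)$, inequality \eqref{e:loj} gives $f(u)^{1-\gamma}\le C|\alpha|$. If $f(u)>0$, concavity yields
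\[
f(u)^\gamma-f(u')^\gamma\ge\gamma f(u)^{\gamma-1}|\alpha|^2/2\ge c\,|u-u'|
\]
with a constant $c>0$. Iterate the step $u\mapsto u'$. The sum of the step lengths is at most $f(u)^\gamma/c$. So if $u$ is close enough to $u_0$, the iterates remain in the region where these estimates hold, and they converge. The limit lies in $S_0$, because $f^{1-\gamma}\le C|\alpha|$ and $\alpha\to0$.
\end{proof}

The exponent is attained. The plane curve $y=x^e$ has $\rho=2e-1$ and contact of order $e$ with the line $y=0$.

Let $G$ be a real polynomial and $\Gamma$ its graph over a closed semialgebraic set $S$. Suppose that $G$ attains its minimum on $S$, and let $S^*$ be the set of minimizers. Theorem~\ref{t:error}, applied to $\Gamma$ and a hyperplane, gives on bounded subsets of $S$
\[
G(x)-\min_SG\ge c\,\dist(x,S^*)^{(\rho(\Gamma)+1)/2}.
\]
By Theorems \ref{t:bezout} and \ref{t:betti}, every level set of $G$ on $S$ has at most $\rho(\Gamma)$ connected components. Finally, $G$ has at most $\rho(\Gamma)$ strict local minimizers on $S$. Indeed, they persist as local minimizers when a small generic quadratic polynomial is added to the last coordinate function of $\Gamma$, and Proposition~\ref{p:degree} applies.

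\subsection{Algorithms}\label{ss:algo}

Let $V\subset\C^n$ be defined by arbitrary polynomials $F_1,\dots,F_p$ as in Theorem~\ref{t:tools}(i), with $d\ge2$. Fix $k\ge0$ and let $\pi$ be the projection onto the last $k$ coordinates. Put $\delta:=\max\{\delta_0,\delta(V)\}$. By \eqref{e:worst} we have $\delta\le d^{O(n)}$. In what follows, polynomial time means time $(Lnd\delta)^{O(1)}$.

Generic parameters will be chosen at random. Each genericity condition below is expressed by a first order formula over $\R$ with $n^{O(1)}$ variables, a bounded number of quantifier blocks and degrees $d^{O(n)}$. By \cite[Theorem 14.16]{bpr}, the bad parameters lie on a hypersurface of degree $d^{n^{O(1)}}$. So random integers with $n^{O(1)}\log d$ bits give bounded error probability.

We first apply Theorem~\ref{t:tools}(i). This is the only step whose cost depends on $\delta_0$. The image $\pi(V_\R)$ is the union of the images of the equidimensional parts. Every connected component of a fibre contains a component of the fibre of one of the parts. So we may assume that $V$ is nonempty and equidimensional.

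Let $Y:=\widetilde V\subset\C^{2n}$. It is defined over $\Q$, satisfies $\delta(Y)=\delta(V)^2$, and has a lifting fibre over $\Q(\ii)$ obtained from that of $V\times V$. Since $V=V^c$, Lemma~\ref{l:corners} gives
\begin{equation}\label{e:incl}
\Nor(Y_\R)\subset N(Y).
\end{equation}
For $y=(u,v)$ and parameters $a\in\C^{2n}$, $\eps\ne0$ and $t\in\C^k$, put
\begin{gather*}
\varphi(y):=(y-a)\cdot(y-a)+\frac{v\cdot v+(\pi(u)-t)\cdot(\pi(u)-t)}{\eps},\\
\Crit(a,\eps,t):=\{y\mid(y,-\nabla\varphi(y))\in N(Y)\}.
\end{gather*}

\begin{lemma}\label{l:crit}
For fixed $(\eps,t)$ and generic $a$, the set $\Crit(a,\eps,t)$ has at most $\delta(V)^2$ points, $\varphi$ takes distinct values at them, and they can be computed in polynomial time.
\end{lemma}

\begin{proof}
The gradient $\nabla\varphi$ depends on $a$ only through the summand $-2a$. So $\Crit$ is the projection of the fibre over $a$ of an affine map $N(Y)\to\C^{2n}$. For generic $a$ this fibre is finite, has at most $\deg N(Y)$ points, and avoids any prescribed subvariety of $N(Y)$ of smaller dimension. The values are distinct as in the proof of Proposition~\ref{p:degree}.

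Let $m:=\dim Y$. Choose affine coordinates in which the space $A$ of the lifting fibre is $\{y_1=\cdots=y_m=0\}$. Let $\Delta$ be the Jacobian determinant of the equations of the lifting fibre with respect to the remaining coordinates. It vanishes identically on no component of $Y$. Hence for generic $a$ it does not vanish on $\Crit$.

On $Y\cap\{\Delta\ne0\}$ let $\tau_1,\dots,\tau_m$ be the tangent vector fields dual to $dy_1,\dots,dy_m$, and put $M_j:=\Delta\cdot\tau_j(\varphi)$. Up to sign, $M_j$ is a minor of the Jacobian of these equations and $\varphi$. So it has a circuit of polynomial size. At each point the affine map $a\mapsto(\tau_j(\varphi))_j$ is surjective. By Sard's theorem, the rank hypothesis of Theorem~\ref{t:tools}(ii) holds for generic $a$.

The set $Y_j$ of that theorem is the projection of the part of
\[
N(Y)\cap\{\xi+d\varphi(y)\in\operatorname{span}(dy_{j+1},\dots,dy_m)\}
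\]
where $\Delta\ne0$. This is a \emph{linear} section of $N(Y)$, so $\deg\ol{Y_j}\le\delta(V)^2$. Finally $Y_m=\Crit$.
\end{proof}

For rational parameters the set $\Crit$ is defined over $\Q$, so its parametrization by a rational linear form has rational coefficients. The same procedure, applied to a generic quadratic polynomial, computes $\delta(Y)$ by Proposition~\ref{p:degree}. We may therefore use the number
\[
D:=3(2n+1)\,\delta(V)^2.
\]

Let $a$ be generic. Since $N(Y)$ is conic, the condition defining $\Crit$ can be written as $(y,\xi)\in N(Y)$ and $\xi=-\eps\nabla\varphi(y)$. By (F3) with $i=1$, the second equation defines a variety of degree at most $2n+1$ in the unknowns $(\eps,t,y,\xi)$. The equation $\eps w=\eps\varphi(y)$ is cubic. Hence the points $(\eps,t,y,\varphi(y))$, with $(\eps,t)$ generic and $y\in\Crit(a,\eps,t)$, sweep out a variety of dimension $k+1$ and degree at most $D$. In the same way, if $t$ is fixed before $a$ is chosen, they sweep out a curve of degree at most $D$.

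\subsubsection{The elimination problem}

Choose $a\in\Q^{2n}$ at random. Let $P(\eps,t,w)$ be the squarefree equation of the hypersurface swept out by the critical values $w=\varphi(y)$. Then $\deg P\le D$. For generic $(\eps,t)$ the roots of $P(\eps,t,\cdot)$ are the values of $\varphi$ on $\Crit(a,\eps,t)$.

To find $P$, apply Lemma~\ref{l:crit} at all points of a random translate of the grid $\{0,\dots,D^2\}^{k+1}$. Consider the polynomials $R$ of degree at most $D$ which vanish at all critical values above the grid. These are linear conditions on $R$. If an irreducible factor $P_1$ of $P$ did not divide $R$, their resultant in $w$ would be a nonzero polynomial of degree at most $D^2$ vanishing on the grid. This is impossible. So $P$ is the nonzero solution of least degree, and linear algebra finds it in polynomial time.

For real $\eps>0$ and $t$, let $\mu(\eps,t)$ be the minimum of $\varphi$ on $Y_\R$. It is a continuous function. By \eqref{e:incl} it is attained at a point of $\Crit$. For generic $(\eps,t)$, a point of $\Crit$ with a real value is itself real, because $\Crit$ is stable under conjugation and $\varphi$ is injective on it. So $\mu$ is generically the least real root of $P(\eps,t,\cdot)$. By continuity this holds on the whole dense open set $\Omega\subset\R_{>0}\times\R^k$ where neither the leading coefficient nor the discriminant of $P$ in $w$ vanishes.

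We claim that $t\in\pi(V_\R)$ if and only if
\begin{multline}\label{e:formula}
\exists M\ \forall\eta>0\ \exists(\eps,t',w):\\
(\eps,t')\in\Omega,\quad\eps+|t'-t|^2<\eta,\quad P(\eps,t',w)=0,\quad w\le M.
\end{multline}
If $t=\pi(u)$ with $u\in V_\R$, then $\mu(\eps,t)\le|(u,0)-a|^2$ for all $\eps$. Then \eqref{e:formula} follows from the continuity of $\mu$ and the density of $\Omega$. Conversely, \eqref{e:formula} provides $(\eps_j,t_j)\to(0,t)$ with $\mu(\eps_j,t_j)\le M$. The corresponding minimizers $(u_j,v_j)\in Y_\R$ are bounded and satisfy $|v_j|^2+|\pi(u_j)-t_j|^2\le M\eps_j$. Any accumulation point is of the form $(u,0)$ with $u\in V_\R$ and $\pi(u)=t$.

Formula \eqref{e:formula} has $2k+4$ variables and degrees $O(D^2)$. Its quantifiers can be eliminated in time $D^{O((k+1)^2)}$ by \cite[Theorem 14.16]{bpr}.

\subsubsection{The point searching problem}

Let $t\in\R^k$ be a real algebraic point, represented by polynomials of degree at most $e$. Arithmetic operations and comparisons in $\Q(t)$ cost $e^{O(1)}$ operations in $\Q$. Choose $a$ at random. For generic $\eps$ the points of $\Crit(a,\eps,t)$ form finitely many Puiseux branches $y(\eps)$ at $\eps=0$. Let $\mathcal L\subset Y$ be the set of limits of the bounded branches.

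Let $C$ be a connected component of $V_\R\cap\pi^{-1}(t)$. We show that $C\times\{0\}$ meets $\mathcal L$. Let $K$ be the compact set of points of $C\times\{0\}$ nearest to $a$. Choose a bounded open neighbourhood $O$ of $K$ in $\R^{2n}$ whose closure meets no other component of the fibre. Let $y_\eps$ minimize $\varphi$ on $Y_\R\cap\ol O$. Since $\varphi(y_\eps)\le\dist(a,K)^2$, the points $y_\eps$ accumulate only in $K$ as $\eps\to0$. So for small $\eps$ they lie in $O$ and are local minimizers on $Y_\R$. By \eqref{e:incl} they belong to $\Crit(a,\eps,t)$. Hence $K$ meets $\mathcal L$.

It remains to compute $\mathcal L$, which we do in the spirit of \cite{rrs}. For a generic linear form $\ell=\sum\ell_jy_j$ consider the sums over all branches
\[
R_0(\eps,U):=\sum_y\frac1{U-\ell(y)},\qquad R_j(\eps,U):=\sum_y\frac{y_j}{U-\ell(y)},\quad1\le j\le2n.
\]
Up to sign, these are the logarithmic derivatives of $\prod_y(U-\ell(y))$ with respect to $U$ and $\ell_j$. The product is the equation of a plane curve of degree at most $D$, divided by its leading coefficient in $U$. So $R_0,\dots,R_{2n}$ are rational functions with numerators and denominators of degree at most $2D$. They can be interpolated from $D^{O(1)}$ applications of Lemma~\ref{l:crit}.

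Since $\ell$ is generic, it separates the points of $\mathcal L$ and does not vanish on the leading coefficient vector of any unbounded branch. As $\eps\to0$, an unbounded branch therefore contributes $0$ to $R_0$ and a constant to $R_j$. Hence
\[
R_0(0,U)=\sum_{z\in\mathcal L}\frac{m_z}{U-\ell(z)},\qquad
R_j(0,U)=c_j+\sum_{z\in\mathcal L}\frac{m_zz_j}{U-\ell(z)},
\]
with positive integers $m_z$ and constants $c_j$. The denominator of $R_0(0,U)$ and the quotients of the residues parametrize $\mathcal L$. We keep the real points $(u,v)$ of $\mathcal L$ with $v=0$ and $\pi(u)=t$. Altogether we have proved the following result.

\begin{theorem}\label{t:algo}
Fix $k\ge0$. Let $V\subset\C^n$ be the zero set of arbitrary polynomials $F_1,\dots,F_p$ over $\Q$ of degree at most $d$, where $d\ge2$, given by an essentially division-free circuit of size $L\ge p$. Let $\delta$ be the larger of $\delta(V)$ and the geometric degree of the system, and let $\pi$ be the projection onto the last $k$ coordinates.

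There is a uniform bounded error probabilistic algorithm over $\Q$ which computes a quantifier-free description of $\pi(V_\R)$ in time $(Lnd\delta)^{O(1)}\le L^{O(1)}d^{O(n)}$.

Given also a real algebraic point $t$ represented by polynomials of degree at most $e$, it computes in time $(Lnd\delta e)^{O(1)}$ a finite subset of $V_\R\cap\pi^{-1}(t)$ which meets every connected component of this set.
\end{theorem}

For $k=0$ this solves the point searching problem for all components, including those without regular points. For $k=1$, applied to the graph of a polynomial $G$ over $V$, it returns $G(V_\R)$ as a union of intervals. This gives the infimum, decides whether it is attained, and in that case yields a point on each connected component of the set of minimizers. None of the Conditions A--D of \cite{bghs} is required, and the existence of a minimizer need not be known in advance. For $k>1$ one obtains in the same way the optimal value function of a problem with $k-1$ parameters. Inequality constraints can be included by means of squared slack variables.

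In these applications $\delta$ refers to the graph, and it is not the system degree of \cite{bghs}. The exponent of $\delta$, which we have not optimized, is larger than the exponent $3$ obtained there for regular inputs.

\section{Conclusion}

The real polar degree plays for closed semialgebraic sets the part that the geometric degree plays for complex varieties. It obeys the same rules for unions, products, intersections and projections, and it bounds the number of components and the order of contact. Passing from an arbitrary complex variety to its real trace costs at most a square, and this loss cannot be avoided.

We have not studied bit complexity, and two natural questions remain open. Corollary~\ref{c:betti} bounds the first Betti numbers of $V_\R$ polynomially in $\delta(V)$, but we do not know how to compute them, or even $b_0$, within such a bound. Likewise, Theorem~\ref{t:square} bounds the degree of the Zariski closure of $V_\R$, but we do not know whether this closure can be computed in time polynomial in $\delta$.

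\end{document}
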